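# Exact Sampling Without Preprocessing: Binomial Variates and Elementary-Function Coins in Constant Time with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the binomial distribution $B(n,p)$ can be sampled exactly on a WordRAM, with no preprocessing, in $\mathcal{O}(1)$ time both in expectation and with probability $1-2^{-cw}$, for any constant $c$. Here $w$ is the word size, $n$ fits in $\mathcal{O}(1)$ words, $p$ is stored $w$ bits per word, and the machine can multiply, divide and find the leading bit of a word. The same bounds hold for the Poisson and hypergeometric distributions, among others. They also hold for a coin whose bias is any fixed formula in the arithmetic operations, $\exp$ and $\log$, on a compact box where the formula is nonsingular and lies strictly between 0 and 1. The main tool is a randomized rounding with signed weights that is almost unbiased for all analytic functions at once. The results are asymptotic and the hidden constants are large.

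**Keywords** Binomial distribution · Exact sampling · WordRAM · Elementary functions

## 1 Introduction

An exact sampler for the binomial distribution $B(n,p)$ returns an integer $Y$ with

$$\Pr[Y=k]=\operatorname{bin}(k;n,p):=\binom nk p^k(1-p)^{n-k},\qquad 0\le k\le n. \tag{1}$$

On a machine that evaluates $\exp$ and $\log$ of real numbers in one step, rejection sampling does this in constant expected time. On a machine with $w$-bit words, an exact rejection sampler can be slow for two reasons. It may need many rounds, and it may need many bits of a transcendental number to decide one round. For the running time to be constant with probability $1-2^{-w}$, one seems to need $w$ bits of such a number in constant time. Lookup tables can supply these bits, but they have to be built first.

We show that the tables are unnecessary. A coin with a transcendental bias can be tossed in constant time with high probability (w.h.p.), although we do not know how to compute that bias to $w$ bits in constant time.

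### 1.1 Previous Work

Classical generators such as BTPE [12] assume real arithmetic; see [5]. In that model, Greaves [10] recently gave loop-free generators for the gamma, Poisson and binomial distributions, and Devroye [7] gave one for log-concave densities with a known mode. Both use the acceptance-complement method [15], and Greaves replaces factorials by unbiased estimates taken from contour integrals. These algorithms remove the first cause of slowness. The second does not arise for them, because transcendental functions have unit cost in their model.

On the WordRAM, Bringmann and Friedrich [3] sample geometric variates in optimal expected time. Bringmann et al. [4] sample $B(n,1/2)$ without preprocessing in $\mathcal{O}(1)$ expected time and polylogarithmic time w.h.p. In the bit model, Karney [13] samples normal variates exactly, and Bodini and Durand [1, Prop. B.1] give polylogarithmic expected time for the classical discrete distributions.

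Our starting point is the work of Farach-Colton and Tsai [8]. After $\mathcal{O}(n^\varepsilon)$ preprocessing, they sample $B(n,1/2)$ in $\mathcal{O}(1)$ time w.h.p. and $B(n,p)$ in $\mathcal{O}(\log n)$ time w.h.p. For $B(n,1/2)$ with one fixed $n$, they reduce the preprocessing to polylogarithmic time by buffering samples.

Evaluating $\exp$ to $w$ bits with $\mathcal{O}(1)$ word operations and no tables would give it bit complexity $\mathcal{O}(\mathsf M(w))$, where $\mathsf M$ is the cost of multiplication. The classical bound is $\mathcal{O}(\mathsf M(w)\log w)$ [2], and we know of no way to remove the extra factor entirely.

### 1.2 Our Results

We use a WordRAM with multiplication, division and a leading-bit instruction. Integer parameters and the integer parts of real parameters have $\mathcal{O}(w)$ bits, and fractional parts are read $w$ bits at a time.

**Theorem 1** *For every constant $c$ there is an algorithm with no preprocessing that, given $n$ and a real $p\in[0,1]$, draws an exact sample from $B(n,p)$. Its expected time is $\mathcal{O}(1)$, and with probability at least $1-2^{-cw}$ it uses $\mathcal{O}(1)$ time and $\mathcal{O}(1)$ words of memory.*

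This removes both the preprocessing and the factor $\log n$ from the bound of [8]. That paper reads $p$ one bit at a time. We show in Sect. 5 that constant time is impossible under that convention, and that our failure probability is optimal up to the constant in the exponent.

**Theorem 2** *The bounds of Theorem 1 also hold for exact sampling from:*

1. *the Poisson and hypergeometric distributions, and the negative binomial distribution with an integer number of successes and success rate at least $2^{-\mathcal{O}(w)}$;*
2. *the standard normal distribution, and the gamma and beta distributions with integer shapes and unit scale. Here the output is a prefix of the variate's binary expansion, whose remaining bits are independent fair bits.*

The technique is not specific to these distributions. An *elementary formula* is an expression built from variables, rational constants, the imaginary unit $i$, the four arithmetic operations, $\exp$ and the principal $\log$. This includes real powers and trigonometric functions.

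**Theorem 3** *Fix an elementary formula $F$ and a compact box $D$ of real inputs. Suppose that on $D$ no denominator vanishes, no argument of $\log$ lies in $(-\infty,0]$, and $0<F<1$. Given $x\in D$, a coin with bias exactly $F(x)$ can be tossed within the bounds of Theorem 1.*

Stopping these algorithms after a constant number of steps gives worst-case constant time and total variation error at most $2^{-cw}$.

### 1.3 Organization

Section 2 reduces exact sampling to the estimation of single probabilities. Section 3 builds estimates for elementary functions and proves Theorem 3. Section 4 handles factorials and proves Theorems 1 and 2. Section 5 gives the lower bounds and discusses limitations.

## 2 Preliminaries

We write $\lg$ for $\log_2$. The program knows $w$. The unit-cost instructions are addition, subtraction, multiplication, integer division, comparison, shifts, bitwise operations, $\lfloor\lg x\rfloor$, and drawing a random word. (The instruction $\lfloor \lg x\rfloor$ reduces to the others, given a few constants that depend only on $w$ [9].) The same operations on $\mathcal{O}(w)$-bit integers take $\mathcal{O}(1)$ time [14]. As usual in exact sampling, the memory of rare long executions is not bounded.

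Our subroutines take a precision parameter $L\ge w$, which we assume exceeds a sufficiently large constant. Hidden constants may depend on previously fixed constants, but not on $L$ or the inputs. From now on, a *rational* is a complex number whose real and imaginary parts are quotients of $\mathcal{O}(L)$-bit integers.

A procedure is *quick* if it performs $\mathcal{O}(1)$ deterministic operations on $\mathcal{O}(L)$-bit integers and $\mathcal{O}(1)$ random draws of the following kinds:

- a uniform draw from a range whose size is a power of two and at most $L^{\mathcal{O}(1)}$;
- a draw from $B(r,1/2)$ with $r=\mathcal{O}(L/\lg L)$.

For the second kind, let $l=\lfloor\lg L\rfloor+2$, mask a random $rl$-bit integer with $\sum_{j<r}2^{jl}=(2^{rl}-1)/(2^l-1)$, and reduce modulo $2^l-1$. Thus a quick procedure takes $\mathcal{O}(1)$ time when $L=\mathcal{O}(w)$. For any $L$, it has $L^{\mathcal{O}(1)}$ outcomes, which can be listed with their probabilities in $L^{\mathcal{O}(1)}$ time.

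A quantity $0\le f\le2^{\mathcal{O}(L)}$ determined by the inputs is *estimable* if, for all constants $c\ge1$ and $\eta>0$, there is a quick procedure that for every large $L$ returns a real rational $X$ with

$$|X-f|\le\eta f+2^{-cL}\ \text{ always},\qquad |\mathbb EX-f|\le2^{-cL}. \tag{2}$$

A single estimate is therefore crude, but its mean is very accurate. By multiplying independent estimates, a product of $\mathcal{O}(1)$ estimable quantities is estimable.

We first turn estimates into exact coins. As in [8], we split a probability into a main part and a tiny residual, and treat the residual slowly.

**Lemma 4** *Let $\delta>0$ be a constant and let $a\in[0,1-\delta]$ be estimable. A coin with bias exactly $a$ can be tossed with $\mathcal{O}(1)$ operations on $\mathcal{O}(L)$-bit integers, followed with probability $8\cdot2^{-L}$ by a computation of expected time $L^{\mathcal{O}(1)}$.*

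*Proof* Let $\beta=2^{-L}$. Take $X$ from (2) with $c=1$ and $\eta=\min(1/4,\delta/2)$, and put
$$X'=\max(0,\ \beta\lfloor X/\beta\rfloor-4\beta).$$
If $a\ge8\beta$, then $X\ge5\beta$, so $X'\le X-4\beta$ and $\mathbb EX'\le a$. If $a<8\beta$, then $X\le a+3\beta$, so $X'\le a$. In both cases $X'\ge X-5\beta$. Hence $0\le a-\mathbb EX'\le6\beta$. Also $X'\le1-8\beta$.

Draw a uniform multiple $U$ of $\beta$ in $[0,1)$. If $U<X'$, return heads. If $U\ge1-8\beta$, return heads with probability $(a-\mathbb EX')/(8\beta)$. Otherwise return tails. The probability of heads is exactly $a$.

In the second case, compute $\mathbb EX'$ by listing outcomes. Listing outcomes at a precision $t\ge L$ gives $a$ to within $\mathcal{O}(2^{-t})$ in $t^{\mathcal{O}(1)}$ time. Compare the required probability with a uniform real at increasing precisions $t$. The comparison is still undecided at precision $t$ with probability $\mathcal{O}(2^{L-t})$, so its expected time is $L^{\mathcal{O}(1)}$. □

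Next we bound the number of rounds. The following lemma is a form of the acceptance-complement method [7,10,15], with the envelope of Devroye [5,6].

**Lemma 5** *Let $f$ be a log-concave mass function on $\mathbb Z$ or density on $\mathbb R$, with $f(x)$ estimable for $|x|\le2^{\mathcal{O}(L)}$. Suppose we are given an $\mathcal{O}(w)$-bit point $m$ (an integer or a dyadic number, respectively) with $f(m)\ge\frac12\sup f$ and $2^{-\mathcal{O}(w)}\le f(m)\le2^{\mathcal{O}(w)}$. Then $f$ can be sampled exactly within the bounds of Theorem 1.*

*Proof* Let $\mu=f(m)$, and let $L$ be a large constant multiple of $w$.

*An upper bound.* Suppose $f(m+x)=\mu e^{-y}$ with $y>0$. By log-concavity, the mass between $m$ and $m+x$ is at least $\mu|x|(1-e^{-y})/y\ge\mu|x|/(1+y)$. Hence $y\ge\mu|x|-1$. If instead $f(m+x)\ge\mu$, then $\mu|x|\le1$. Since $f\le2\mu$, for all $x$ we have
$$f(m+x)\le6\mu e^{-\mu|x|}. \tag{3}$$

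*A lower bound.* From an estimate of $\mu$, find a power of two $s$ with $1/32\le\mu s\le1/8$. If $f$ is discrete and $s<1$, reset $s=1$ and let $I=\{m\}$.

Otherwise, one of $f(m\pm s)$ is at least $\mu/2$. If not, then $f(m+x)\le\mu2^{-|x|/s}$ for $|x|\ge s$, and the total mass is at most $6\mu s<1$. Estimate both values to within $\mu/8$, and let $I$ be $[m,m+s)$ or $[m-s,m)$ according to the larger estimate.

In every case $1/32\le\mu s\le1$, and $f\ge\mu/4\ge1/(128s)$ on $I$. With $\gamma=2^{-8}$, the function
$$r=f-(\gamma/s)\mathbf 1_I$$
has total mass $1-\gamma$ and satisfies $f/2\le r\le f$. In particular, it is estimable.

*One trial.* Let $S=32s$. Choose $j\ge0$ with probability $2^{-j-1}$. Then choose $x$ uniformly from
$$[m-(j+1)S,\ m-jS)\ \cup\ [m+jS,\ m+(j+1)S).$$
The proposal has mass or density $q(x)=2^{-j-2}/S$, and (3) gives $f/q\le768$. Accept $x$ with probability $r(x)/(2^{11}q(x))\le3/8$, using Lemma 4 at precision $\max(L,j)$. In the continuous case, bits of $x$ are drawn only when they are read.

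*The sampler.* A trial succeeds with probability exactly $\theta=(1-\gamma)2^{-11}$. Run $2^{14}$ trials. At least one succeeds with the constant probability $\zeta=1-(1-\theta)^{2^{14}}>1-\gamma$. In that event, return the first accepted point with probability $(1-\gamma)/\zeta$, using Lemma 4 again. In all other cases, return a uniform point of $I$. The output law is $r+(\gamma/s)\mathbf 1_I=f$.

The time is constant unless some $j\ge L$ or some coin enters its slow case. This has probability $\mathcal{O}(2^{-L})$ and contributes $\sum_{j\ge L}2^{-j}j^{\mathcal{O}(1)}=\mathcal{O}(1)$ to the expected time. □

### 2.1 Computations on Short Inputs

We use two known results.

- Iterated addition, iterated multiplication and division of integers are in DLOGTIME-uniform $\mathsf{TC}^0$ (Hesse, Allender and Barrington [11]).
- Every function in uniform $\mathsf{TC}^0$ is a fixed composition of $x+y$, $\max(x-y,0)$, bitwise AND, $\lfloor x/y\rfloor$ and $2^{\lfloor\lg x\rfloor^2}$ (Volkov [19, Ch. 1, Sect. 2]).

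A fixed composition increases bit lengths only polynomially. Hence we have:

**Observation 6** *For every function in uniform $\mathsf{TC}^0$ there is an $\varepsilon_0>0$ such that a deterministic quick procedure evaluates it on all inputs of at most $L^{\varepsilon_0}$ bits.*

Put $d=2^{\lfloor\varepsilon\lfloor\lg L\rfloor\rfloor}$ and $N=d^2$, for a small absolute constant $\varepsilon\le1/8$. We need the following coefficients.

First, for $1\le j\le2N+1$, let $\nu_j$ be $j^N$ times the coefficient of $t^N$ in the Lagrange polynomial $\prod_{l\ne j}(t-l)/(j-l)$, where $1\le l\le2N+1$. Interpolating $t^{N+r}$ and comparing coefficients of $t^N$ gives
$$\sum_j\nu_j\,j^r=\begin{cases}1,&r=0,\\0,&0<|r|\le N.\end{cases} \tag{4}$$
Also $|\nu_j|\le(2N+2)^{3N}$.

Second, for a positive integer $K\le L^{\mathcal{O}(1)}$, let
$$T_K(u)=\sum_{r=0}^d\binom{1/K}{r}u^r,\qquad T_{\exp}(u)=\sum_{r=0}^d\frac{u^r}{r!}.$$
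Over the common denominators $K^dd!$ and $d!$, their numerators have $\mathcal{O}(d\lg L)<N$ bits. We pack the positive numerators into one integer, in $N$-bit fields, and the absolute values of the negative ones into another.

All these data are uniform $\mathsf{TC}^0$ functions of the $\mathcal{O}(N)$-bit input $(2^N-1,j,K)$. Indeed, they are iterated products, and the coefficients of $\prod_{l\neq j}(t+l)$ can be read from its value at $t=2^{N^2}$. We fix $\varepsilon$ so small that Observation 6 applies. The data can then be recomputed whenever they are needed.

## 3 Emulating Elementary Functions

Estimates do not compose: $\mathbb EX=y$ says little about $\mathbb Eg(X)$. We therefore work with a stronger object, and return to estimates in Sect. 3.5. Signed weights and extrapolation are familiar ways of cancelling bias, for instance in quantum error mitigation [18]. Here they cancel the effect of rounding.

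### 3.1 Proxies

Let $c\ge1$. A *$c$-proxy* for $y\in\mathbb C$ is a random pair $(W,Z)$ of rationals such that $|Z-y|\le L^{-c}$ always, and
$$\big|\mathbb E[W\,g(Z)]-g(y)\big|\le2^{-cL} \tag{5}$$
for every $g$ that is analytic and bounded by 1 on the disc $|z-y|\le L^{-c}$. We call such a $g$ a *test function*.

A function $F$ is *emulable on $D$ with exponent $\omega$* if, for every constant $c$, a quick procedure maps each tuple of rationals $x\in D$ to a $c$-proxy for $F(x)$ with $|W|=\mathcal{O}(L^\omega)$. The hidden constant may depend on $c$, but **$\omega$ may not**. The four arithmetic operations have exponent 0, since they can be performed exactly.

By Cauchy's estimate for $g'$, a $(c+1)$-proxy for a point within $2^{-L^2}$ of $y$ is a $c$-proxy for $y$. So it is enough to emulate a $2^{-L^2}$-approximation of $F$.

A *program* is a sequence of $\mathcal{O}(1)$ gates. Each gate applies a function, possibly with integer parameters, to $\mathcal{O}(1)$ inputs, rationals or earlier results. The program is *regular on $D$* if, for some constant $a$, every gate has the following properties.

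- In exact executions on inputs from $D$, its arguments have modulus at most $L^a$.
- On the $L^{-a}$-neighborhood of these arguments, its function is analytic, bounded by $L^a$, and emulable.

For example, a regular program may divide by a number of modulus at least $L^{-\mathcal{O}(1)}$.

**Lemma 7** *The function $F$ computed by a program that is regular on $D$ is emulable on $D$. Its exponent is the sum of the exponents of the gates.*

*Proof* The state after $j$ gates consists of the inputs and the first $j$ results. Let $F_j(v)$ be the output of executing the remaining gates exactly from a state $v$. By Cauchy's estimates, each gate is $L^{\mathcal{O}(1)}$-Lipschitz near its exact arguments. Hence there is a constant $a'$ such that each $F_j$ is analytic and $L^{a'}$-Lipschitz within distance $L^{-a'}$ of the exact state.

Execute the gates in order, replacing each result by a $c'$-proxy for the gate's value on the current state. Let $v_j$ be the random states and $W_j$ the weights. Return the product of the weights and the last result.

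Choose $c'$ large compared with $a'$ and $c$. All states stay within $L^{-c'+\mathcal{O}(1)}$ of the exact ones, with a hidden constant independent of $c'$. So the result is within $L^{-c}$ of $F(x)$. Moreover, if $g$ is a test function for $F(x)$, then $z\mapsto g(F_{j+1}(v_j,z))$ is a test function for the proxy used at gate $j+1$. Therefore
$$\Big|\mathbb E\big[W_{j+1}\,g(F_{j+1}(v_{j+1}))\ \big|\ \text{first } j \text{ gates}\big]-g(F_j(v_j))\Big|\le2^{-c'L}.$$
Multiply by $W_1\cdots W_j$, take expectations and sum over $j$. The sum telescopes, and the error in (5) is at most $L^{\mathcal{O}(1)}2^{-c'L}\le2^{-cL}$. □

### 3.2 Reducing Long Arguments to Short Ones

The next lemma is the central step. It shortens a number by a factor of $N$ while changing the weighted mean of every test function by at most $2^{-cL}$. It is a discrete form of Cauchy's integral formula, in which the discarded bits enter through a single division.

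**Lemma 8** *Let $c\geq1$ be a constant and $b=\lceil2cL/N\rceil$. Given a rational $x$ with $|x|\le L^{\mathcal{O}(1)}$, a quick procedure returns a $c$-proxy $(W,Z)$ for $x$ such that $|W|\le2$ and $2^{2b}Z$ is a Gaussian integer of $\mathcal{O}(b)$ bits.*

*Proof* Let $\rho=2^{-b}$. Round both coordinates of $x$ down to multiples of $\rho^2$, call the result $x_0$, and put $h=x-x_0$. Then $|h|\le2\rho^2$. Draw $J$ uniformly from $\{1,\dots,8N\}$ and return
$$(W,Z)=\begin{cases}\Big(\dfrac{8N\nu_Jh}{J\rho-h},\ x_0+J\rho\Big),&J\le2N+1,\\[2mm](0,\ x_0),&2N+1<J\le4N,\\(2,\ x_0),&J>4N.\end{cases}$$
Since $N\le L^{1/4}$ and $b\ge L^{3/4}$, we have $|W|\le2$ and $|Z-x|\le L^{-c}$. For a test function $g$,
$$\mathbb E[Wg(Z)]=g(x_0)+\sum_j\nu_j\,\frac{h}{j\rho-h}\,g(x_0+j\rho). \tag{6}$$

Write $g(x_0+z)=\sum_rg_rz^r$. Cauchy's estimates give $|g_r|\le(2L^c)^r$. Truncate this series after degree $N$. At $z=h$ and at each $z=j\rho$, the error is at most $2\big(2L^c(2N+1)\rho\big)^{N+1}$. Likewise, truncating $h/(j\rho-h)=\sum_{l\ge1}(h/(j\rho))^l$ after $N$ terms has error at most $2(2\rho)^{N+1}$.

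After these truncations, (4) shows that the right side of (6) equals
$$g_0+\sum_{l=1}^N\sum_{r=0}^Ng_r\,h^l\rho^{r-l}\sum_j\nu_jj^{r-l}=\sum_{l=0}^Ng_lh^l.$$
This is the truncated series of $g(x)$. By the bound on $|\nu_j|$, the total error is $2^{\mathcal{O}(N\lg L)}\rho^N\le2^{-2cL+o(L)}$. □

### 3.3 Reducing Powers and Roots to Polynomials

A short argument leaves enough room to evaluate a polynomial of degree $d$ exactly. Evaluation by integer division is a known device; see [17] and its references.

**Lemma 9** *The following functions are emulable with exponent 0, where $M$ and $K$ are positive integers bounded by $L^{\mathcal{O}(1)}$:*

1. *$T_K$ and $T_{\exp}$, on $|u|\le1$;*
2. *$x^M$, on any set where $|x|^M\le L^{\mathcal{O}(1)}$;*
3. *$x^{1/K}$, on $|x-1|\le3/4$.*

*Proof* *Polynomials.* Let $P(u)=C^{-1}\sum_{r\le d}c_ru^r$ be $T_K$, $T_{\exp}$, or a monomial of degree at most $d$. On the relevant sets, $P$ is $L^{\mathcal{O}(1)}$-Lipschitz within distance $1/L$ of the input. If $(W,Z)$ comes from Lemma 8 with a large enough constant, then $(W,P(Z))$ is the required proxy. It remains to compute $P(Z)$ exactly.

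Let $z=2^{2b}Z$, and define the integer polynomials
$$G(t)=\sum_rc_r2^{2b(d-r)}t^r,\qquad H(t)=(t-z)(t-\bar z).$$
The remainder of $G$ modulo $H$ is $\alpha t+\alpha'$, where $\alpha,\alpha'$ are integers of $\mathcal{O}(db)$ bits. Then $P(Z)=(\alpha z+\alpha')/(C2^{2bd})$.

Let $B$ be a constant multiple of $db$, large enough that $|\alpha|,|\alpha'|<2^B/8$ and $H(2^B)>2^{2B}/2$. The residue of least absolute value of $G(2^B)$ modulo $H(2^B)$ is then $\alpha2^B+\alpha'$. From it we read off $\alpha$ and $\alpha'$.

We still have to form $G(2^B)=2^{2bd}\sum_rc_r2^{B'r}$, where $B'=B-2b$. Multiply each of the two packed coefficient lists by $\sum_{l\le d}2^{(B'-N)l}$. The resulting copies are disjoint because $B'-N\ge(d+1)N$, and field $l$ of copy $l$ starts at bit $B'l$. The mask $(2^N-1)\sum_{l\le d}2^{B'l}$ keeps exactly these fields. Each geometric sum takes one division. All integers involved have $\mathcal{O}(d^2b)=\mathcal{O}(L)$ bits, so the procedure is quick.

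*Powers.* The integer $M$ has $\mathcal{O}(1)$ digits $M_j$ in base $d$, and $x^M=\prod_j(x^{d^j})^{M_j}$. This is a program of multiplications and monomials of degree at most $d$. Its intermediate results are powers $x^{M'}$ with $M'\le M$, so it is regular. Apply Lemma 7.

*Roots.* Start from $y_0=1$ and iterate
$$u_j=x/y_j^K-1,\qquad y_{j+1}=y_j\,T_K(u_j).$$
For $r\ge1$ we have $|\binom{1/K}{r}|\le1/K$. Thus, if $|u_j|\le3/4$, then
$$T_K(u_j)=(1+u_j)^{1/K}(1+\theta_j),\qquad|\theta_j|\le16|u_j|^{d+1}/K.$$
It follows that $1+u_{j+1}=(1+\theta_j)^{-K}$, and so $|u_{j+1}|\le32|u_j|^{d+1}\le|u_j|^{d/2}$. By induction, $y_j=x^{1/K}(1+u_j)^{-1/K}$.

After $\lceil4/\varepsilon\rceil$ iterations, $|u_j|\le(3/4)^{L^3}$, so $y_j$ is within $2^{-L^2}$ of $x^{1/K}$. Throughout, $1/7\le|y_j|^K\le7$. Hence the program is regular, and Lemma 7 applies. □

### 3.4 Reducing log and exp to Roots

The logarithm is the limit of $(x^s-1)/s$ as $s\to0$. Lemma 9 only reaches values of $s$ that are polynomially small. We obtain the limit from a randomized form of Bessel's midpoint interpolation formula.

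**Lemma 10** *For all constants $a,c\ge1$ there are a power of two $K=L^{\mathcal{O}(1)}$ and a quick procedure that draws $(W,J)$, with $J$ odd and $|W|,|J|\le L$, such that the following holds. Let $\varphi$ be analytic and bounded by $L^a$ on $|s|\le L^{-a}$. If, given $(W,J)$, the pair $(W',Z)$ is a $(c+1)$-proxy for $\varphi(J/K)$, then $(WW',Z)$ is a $c$-proxy for $\varphi(0)$.*

*Proof* Let $\ell$ be a power of two with $L/\lg L\le\ell\le4L/\lg L$. Draw $r$ uniformly from $\{0,\dots,\ell-1\}$. Then independently draw $H,H'\sim B(2r,1/2)$ and a uniform sign $\sigma$. Put
$$J=\sigma+2r-2H,\qquad W=\ell\,(-1)^{r+H}\,\mathbf 1[H'=r].$$

Define operators on polynomials by
$$\mathcal AP(t)=\tfrac12\big(P(t+1)+P(t-1)\big),\qquad \mathcal SP(t)=\tfrac12\big(P(t+1)-P(t-1)\big).$$
They are the hyperbolic cosine and sine of the differentiation operator. Hence $\mathcal A(1+\mathcal S^2)^{-1/2}$ is the identity. Since $\mathcal S$ lowers degrees, every $P$ of degree less than $2\ell$ satisfies
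$$P(0)=\sum_{r<\ell}(-1)^r\binom{2r}{r}4^{-r}\,(\mathcal A\mathcal S^{2r}P)(0)=\mathbb E[W\,P(J)]. \tag{7}$$

Let $R=L^{-2a-c-2}$, and choose $K\ge L^{c+3}/R$. By the Schwarz lemma, $|\varphi(s)-\varphi(0)|\le L^{-c-1}$ for $|s|\le R$. In particular, $|Z-\varphi(0)|\le L^{-c}$.

Let $g$ be a test function for $\varphi(0)$. Then $g\circ\varphi$ is analytic and bounded by 1 on $|s|\le R$. Since $|J/K|\le RL^{-c-2}$, its Taylor polynomial of degree $2\ell-1$ has error at most $2L^{-2\ell(c+2)}\le2^{1-2(c+2)L}$ at $J/K$. By (7), $\mathbb E[Wg(\varphi(J/K))]$ is within $L\,2^{1-2(c+2)L}$ of $g(\varphi(0))$.

Finally, $g$ is also a test function for the $(c+1)$-proxy $(W',Z)$. Passing to that proxy adds an error of at most $L\,2^{-(c+1)L}$. □

Our applications contain severe cancellations, which we isolate in two functions that are analytic at 0:
$$\psi(u)=\frac{u-\log(1+u)}{u^2},\qquad\chi(u)=\frac{e^u-1-u}{u^2}.$$

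**Lemma 11** *The following are emulable:*

1. *$\log$ on any fixed compact subset of $\mathbb C\setminus(-\infty,0]$, and hence the constants $\log2$ and $\pi=-2i\log i$;*
2. *$\exp$ and $\chi$ on any set where $|x|$ and $|e^x|$ are at most $L^{\mathcal{O}(1)}$;*
3. *$\psi$ on $|u|\le1/3$.*

*Proof* *Logarithm.* For $|x-1|\le2/3$, apply Lemma 10 to $\varphi(s)=(x^s-1)/s$. By Lemma 9,
$$\varphi(J/K)=(K/J)\big((x^{1/K})^J-1\big)$$
is computed by a regular program, with a reciprocal if $J<0$. This program depends on $c$, but its exponent is always 0. So $\log$ has exponent 1 on this disc.

For a general compact set, cut the segment from 1 to $x$ into a large constant number of equal pieces, with endpoints $x_l$. Then $\log x=\sum_l\log(x_l/x_{l-1})$, and every ratio is within $1/2$ of 1.

*Exponential.* For $|x|\le1/6$, start from $y_0=1$ and iterate
$$u_j=x-\log y_j,\qquad y_{j+1}=y_j\,T_{\exp}(u_j).$$
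Here $T_{\exp}(u_j)=e^{u_j}(1+\theta_j)$ with $|\theta_j|\le|u_j|^{d+1}$. Thus $u_{j+1}=-\log(1+\theta_j)$ has modulus at most $|u_j|^d$. Each $y_j=e^{x-u_j}$ is within $1/2$ of 1, so the program is regular. After $\lceil4/\varepsilon\rceil$ iterations the error is below $2^{-L^2}$. The number of logarithm gates does not depend on $c$, so neither does the exponent.

For general $x$, use $e^x=(e^{x/M})^M$ with an integer $M=L^{\mathcal{O}(1)}$ that is at least $8|x|$.

*The functions $\psi$ and $\chi$.* Given $c$, take $K$ from Lemma 10 with $a=1$. On $|u|\ge1/(2K)$, the defining formulas are regular programs whose exponents do not depend on $c$. For $|u|<1/(2K)$, apply Lemma 10 to $\varphi(s)=\psi(u+s)$ or $\chi(u+s)$. Since $J$ is odd, $|u+J/K|\ge1/(2K)$, so the defining formula applies at that point. This raises the exponent by 1. □

### 3.5 Replacing Proxies with Estimates

The weight of a proxy may be large. Because its exponent does not depend on $c$, we can make the proxy accurate enough to compensate.

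**Lemma 12** *Let $y$ be the value of a regular program on rational inputs.*

1. *For every constant $c$, a quick procedure returns a real $X$ with $|X-\operatorname{Re}y|\le L^{-c}$ always and $|\mathbb EX-\operatorname{Re}y|\le2^{-cL}$.*
2. *If $y$ is real and nonnegative, then $e^{-y}$ is estimable.*

*Proof* Let $\omega$ be the exponent of the program. Take independent $c'$-proxies $(W,Z)$ and $(W',Z')$ for $y$, with $c'=c+\omega+1$. Return the real part of $Y=Z'+W(Z-Z')$. We have $|Y-y|\le(1+2|W|)L^{-c'}\le L^{-c}$. By independence,
$$\mathbb EY-y=(1-\mathbb EW)\,\mathbb E[Z'-y]+\mathbb E[W(Z-y)].$$
Applying (5) to $g=1$ and $g(z)=z-y$ bounds this by $2\cdot2^{-c'L}$. This proves part 1.

For part 2, estimate $y/\log2$ to within $1/2$, and let $j\geq-1$ be the floor of the estimate. Then $2^je^{-y}\in[1/3,2]$. If $j>cL+1$, return 0. Otherwise, apply part 1 with a larger constant to the regular program $\exp(j\log2-y)$, and multiply by $2^{-j}$. Both conditions in (2) hold conditionally on $j$. □

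*Proof of Theorem 3* By compactness and Lemma 11, $F$ is a regular program on a fixed neighborhood of $D$, and it is Lipschitz there. Truncate $x$ to a sufficiently large multiple of $L$ bits and apply Lemma 12(1). Since $F$ is bounded away from 0 on $D$, this shows that $F(x)$ is estimable. Since $F$ is also bounded away from 1, Lemma 4 applies, with $L$ a large constant multiple of $w$. □

## 4 Exact Binomial Sampling

We now show that (1) is estimable. Its factors have logarithms as large as $2^{\Theta(w)}$, which regular programs cannot handle. We therefore use the saddle-point factorization familiar from numerical software [16]. Put
$$\operatorname{po}(k;\lambda)=\frac{e^{-\lambda}\lambda^k}{k!},\qquad A(k)=\operatorname{po}(k;k),\qquad A(0)=1.$$
Then
$$\operatorname{bin}(k;n,p)=\operatorname{po}(k;np)\,\operatorname{po}(n-k;n(1-p))\,/\,A(n). \tag{8}$$

### 4.1 Reducing Factorials to Sums

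As in [10], we estimate factorials through integral representations. We also need discrete nodes, so that the procedure is quick, and a small error in every outcome.

**Lemma 13** *For every nonnegative $\mathcal{O}(L)$-bit integer $k$, both $A(k)$ and $1/A(k)$ are estimable.*

*Proof* Let $k\ge1$. Choose powers of two $s$ and $Q$ with $\sqrt k\le s<2\sqrt k$ and $L^2\le Q<2L^2$. Put $\Phi(t)=k(e^t-1-t)$, and define
$$F_1(\tau)=e^{-\Phi(\tau/s)},\qquad F_2(\tau)=\mathbf 1[-s/2\le\tau<s/2]\cdot\operatorname{Re}e^{\Phi(2\pi i\tau/s)}.$$
For $l=1,2$, let $S_l=Q^{-1}\sum_{\tau\in\mathbb Z/Q}F_l(\tau)$.

*Values of the sums.* Substituting $x=ke^{\tau/s}$ in Euler's integral for $\Gamma(k)$ gives $\int F_1=s/(kA(k))$. A translation of the variable gives
$$\int|F_1(\tau\pm i)|\,d\tau=\cos(1/s)^{-k}\int F_1\le e\int F_1.$$
Shifting the contour, the Fourier transform of $F_1$ at frequency $\xi$ has modulus at most $e^{1-|\xi|}\int F_1$. Poisson summation over $\xi\in2\pi Q\mathbb Z$ yields
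$$S_1=\frac{s}{kA(k)}\big(1+\mathcal{O}(e^{-Q})\big). \tag{9}$$

Let $Y$ be Poisson with mean $k$. The characteristic function of $Y-k$ is $e^{\Phi(i\theta)}$, so $S_2=s\Pr[Y\equiv k \pmod{sQ}]$. The Poisson tail bound $\Pr[|Y-k|\ge M]\le2e^{-M^2/(2(k+M))}$, with $M=sQ$, gives
$$S_2=sA(k)+\mathcal{O}(se^{-Q/4}). \tag{10}$$
Since $k$ and $s$ are at most $2^{\mathcal{O}(L)}$, it suffices to estimate $S_1$ and $S_2$ as in (2).

*Shape of the summands.* The function $\Phi(\tau/s)$ is convex, has its minimum 0 at $\tau=0$, is at most $\tau^2$ on $[-1,1]$, and is at least $1/12$ at $\pm1$. On $(-s/2,s/2)$, the bound $1-\cos\theta\ge2\theta^2/\pi^2$ gives $|F_2|\le e^{-2\tau^2}$ and $|F_2'|\le4\pi^2|\tau|e^{-2\tau^2}$. Consequently,
$$|F_l(\tau)|\le2e^{-|\tau|/12},$$
and each $F_l$ has total variation at most an absolute constant $V$. Moreover $S_l\ge1/3$, because $\int F_1\ge2/e$ and Stirling's inequality gives $sA(k)\ge1/e$. The terms with $|\tau|\ge Q$ contribute $2^{-\Omega(L^2)}$.

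*Single terms.* Let $|\tau|\le Q$ and $\kappa=k\tau^2/s^2\le Q^2$. The two exponents are $-\kappa\chi(\tau/s)$ and $-4\pi^2\kappa\chi(2\pi i\tau/s)$. Both have nonpositive real part. If $\tau/s>3\lfloor\lg L\rfloor$, then $F_1(\tau)\le e^{-L^2}$ and we estimate it by 0. Every other nonzero term is the real part of a regular program, by Lemma 11. Lemma 12(1) thus gives estimates $X(\tau)$ of $F_l(\tau)$ with error $L^{-c}$ and bias $2^{-cL}$, for any constant $c\ge6$.

*Stratification.* Fix powers of two $R$ (large) and $\delta$ (small) that depend only on $\eta$. Split $[-R,R)$ into intervals of length $\delta$. In each interval, draw a uniform lattice point $\tau$ and add $\delta X(\tau)$ to the output. The total always differs from the corresponding part of $S_l$ by at most $\delta V+2RL^{-c}$.

Split the rest of $[-Q,Q)$ into the sets
$$[-2^{j+1}R,-2^jR)\cup[2^jR,2^{j+1}R),\qquad0\le j<\lg(Q/R).$$
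Using one uniform draw from a range of size $Q/R$, select set $j$ with probability $2^{-j-1}$, and no set with the remaining probability. Draw a uniform lattice point $\tau$ in the selected set, and add $4^{j+1}R\,X(\tau)$. This term has modulus at most
$$\max_{j\ge0}\,2\cdot4^{j+1}R\,e^{-2^jR/12}+Q^2L^{-c},$$
and the same bound holds for the part of $S_l$ that it estimates.

With exact values $F_l(\tau)$, the output would be unbiased for the sum over $[-Q,Q)$. Its bias for $S_l$ is therefore at most $L^{\mathcal{O}(1)}2^{-cL}$. For suitable $R$ and $\delta$, its error is always at most $\eta/3\le\eta S_l$. Only $2R/\delta+1=\mathcal{O}(1)$ terms are estimated, and $c$ is arbitrary. □

### 4.2 Reducing Probabilities to Factorials

**Lemma 14** *For an $\mathcal{O}(L)$-bit integer $k\ge0$ and a real $0\le\lambda\le2^{\mathcal{O}(L)}$, the probability $\operatorname{po}(k;\lambda)$ is estimable.*

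*Proof* Since $|\partial_\lambda\operatorname{po}|\le1$, we may truncate $\lambda$ to a rational. The case $\lambda=0$ is trivial. For $k=0$, return 0 if $\lambda>L^2$, and otherwise use Lemma 12(2).

For $k\ge1$, put $u=\lambda/k-1$. Then
$$\operatorname{po}(k;\lambda)=A(k)\,e^{-y},\qquad y=k\big(u-\log(1+u)\big)\ge0.$$
By Lemma 13, it suffices to estimate $e^{-y}$.

Suppose $|u|\le1/4$. Then $y=ku^2\psi(u)$ with $\psi(u)\ge2/5$. Compute $ku^2$ exactly. If it exceeds $L^2$, return 0. Otherwise $y$ is a regular program in the two inputs $ku^2$ and $u$.

Suppose $|u|>1/4$. Convexity gives $y\ge k|u|/10=|\lambda-k|/10$. If $|\lambda-k|>L^2$, return 0. Otherwise $k<4L^2$ and $\lambda<5L^2$. Write $\lambda/k=2^jx$ with $x\in[1/2,2]$ and $|j|=\mathcal{O}(L)$. Then $y=\lambda-k-k(j\log2+\log x)$ is a regular program.

Whenever we returned 0, the true value was $2^{-\Omega(L^2)}$. In the remaining cases, Lemma 12(2) applies. □

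*Proof of Theorem 1* Since $|\partial_p\operatorname{bin}|\le n$, we may truncate $p$ to $\mathcal{O}(L)$ bits when forming an estimate. By (8) and Lemmas 13 and 14, $\operatorname{bin}(k;n,p)$ is estimable.

The binomial distribution is log-concave, and its largest probability is at least $1/(n+1)$. Let $\tilde p$ be $p$ truncated to $Cw$ bits, for a large constant $C$. The point $m=\min(n,\lfloor(n+1)\tilde p\rfloor)$ is a mode of $B(n,\tilde p)$. Truncation changes each probability by at most $n2^{-Cw}$, so $m$ has at least half the largest probability under $B(n,p)$. Lemma 5 completes the proof. □

*Proof of Theorem 2* All the listed distributions are log-concave. The table gives their mass functions or densities, on their supports, together with a mode.

| Distribution | Value at $k$ or $x$ | Mode |
|---|---|---|
| Poisson with mean $\lambda$ | $\operatorname{po}(k;\lambda)$ | $\lfloor\lambda\rfloor$ |
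| Negative binomial, failures before the $r$-th success | $\frac r{k+r}\operatorname{bin}(r;k+r,p)$ | $\lfloor(r-1)(1-p)/p\rfloor$ |
| Hypergeometric, $t$ draws from $n$ items of which $n_1$ are marked | $\operatorname{bin}(k;n_1,\frac tn)\operatorname{bin}(t-k;n-n_1,\frac tn)\frac{A(n)}{A(t)A(n-t)}$ | $\lfloor\frac{(t+1)(n_1+1)}{n+2}\rfloor$ |
| Gamma with shape $r+1$, on $[0,\infty)$ | $\operatorname{po}(r;x)$ | $r$ |
| Beta with shapes $r+1$ and $n-r+1$, on $[0,1)$ | $(n+1)\operatorname{bin}(r;n,x)$ | $r/n$, or 0 if $n=0$ |
| Standard normal | $\exp(-x^2/2-\frac12\log2\pi)$ | $0$ |

The first five values are products of estimable quantities, and membership in the support is decided by the integer part of the argument. For the normal density, return 0 if $|x|>L$. Otherwise truncate $x$ and use Lemma 12(2).

Every variance is at most $2^{\mathcal{O}(w)}$, so Chebyshev's inequality gives $\sup f\ge2^{-\mathcal{O}(w)}$. Also $\sup f\le2^{\mathcal{O}(w)}$. Each expression is $2^{\mathcal{O}(w)}$-Lipschitz in $\lambda$, $p$ or $x$. We may therefore compute the mode from parameters truncated to $Cw$ bits. For the beta distribution, we use a dyadic point of $[0,1)$ within $2^{-Cw}$ of the listed mode. For large $C$, the resulting point satisfies the hypothesis of Lemma 5. □

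## 5 Optimality and Limitations

**Observation 15**

1. *If $n>tw$, every exact sampler for $B(n,1/2)$ without preprocessing takes more than $t$ steps with probability at least $2^{-tw}$.*
2. *Every exact sampler that works for all $p$ reads $\Omega(\log n)$ bits of $p$ in expectation.*

*Proof* Whether a sampler stops within $t$ steps is determined by its first $t$ random words. If it always stopped, every output probability would be a multiple of $2^{-tw}$, which $\Pr[Y=0]=2^{-n}$ is not. So it fails to stop for at least one choice of these words.

For part 2, let $j\le\frac12\lg n-2$. Flipping bit $j$ of $p\in[0,1)$ moves the mean by at least $4\sqrt n$, while both variances are at most $n/4$. By Chebyshev's inequality, the two distributions have total variation distance at least $7/8$. So the sampler reads each such bit with probability at least $7/8$. □

Thus the failure probability in Theorem 1 cannot be improved beyond the choice of $c$. Also, the $\mathcal{O}(\log n)$ sampling time of [8] is optimal when each bit of $p$ costs one step.

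Our constants are far too large for practical use, and we make no claim to compete with library generators. In addition, Lemma 5 needs estimates of *normalized* probabilities, because it uses the exact success probability of a trial. We do not know whether the same bounds hold for every log-concave distribution that is given by an elementary formula only up to its normalizing constant.
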